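# How Irreducible Is the Bias of Independent Subnetwork Training? The Exact Cost of Never Sending the Full Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Large models are increasingly trained by workers that never receive all of the parameters. Independent Subnetwork Training (IST) is the standard example, and it is known to converge to a biased point. We determine what it costs to remove this bias by *any* method. A worker may exchange $r$ bits per parameter with the server, counting both directions, with arbitrary interaction and local computation. For linear classification with a smooth convex loss, we show that the optimal sample complexity is that of SGD multiplied by a one-dimensional variational quantity. For logistic regression with $d$ parameters, logit scale $R$ and accuracy $\varepsilon=e^{-\Lambda}$, it equals

$$
d\cdot\exp\Big((1+o(1))\max\Big\{2\Lambda,\ \frac{R^2}{2\pi^2}\,v\operatorname{artanh}(v)\,\Lambda^2\Big\}\Big),\qquad v=\sqrt{1-(1-4^{-r})^2}.
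$$

Thus no fixed number of bits per parameter permits a polynomial rate of convergence. For the squared hinge loss, the cost is exponential. With many workers, IST with a corrected gradient attains the optimal exponent for logistic regression.

## 1 Introduction

Distributed training is limited by how much a worker can receive, store and send. When only the gradients are compressed, the effect is well understood. An unbiased compressor multiplies the variance by a constant, and the method keeps its rate of convergence. Compressing the *model* is different, because the gradient is then evaluated at the wrong point.

### 1.1 The need for a theory of all methods

**IST.** Yuan et al. (2022) proposed splitting a model into $n$ subnetworks, which are trained separately and then merged. Shulgin and Richtárik (2023) analyzed this method on quadratics. They found a bias that persists as the step size tends to zero, and they asked for an analysis beyond quadratics and for modifications that overcome the bias. Later results establish convergence for a masked objective (Demidovich et al., 2023; Deng et al., 2025). Their guarantees for the original objective still contain a residual error.

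**Federated learning.** The same difficulty arises when a device takes part once and downloads a reduced model. Known remedies for compressed downloads keep a full-size model estimate on every worker (Gruntkowska et al., 2023), which such a device cannot do.

These works study particular update rules. We ask whether the bias comes from those rules or from the resource constraint itself.

### 1.2 Summary of contributions

- A characterization of the optimal sample complexity over all interactive protocols, for every smooth convex classification loss (Theorems 1 and 2).
- The exact exponent for logistic regression, including the critical number of bits per parameter below which compression starts to hurt (Theorem 4).
- A correction of IST that attains this exponent when the number of workers is large (Theorem 5).
- An exponential separation between gradient compression and subnetwork training for the squared hinge loss (Theorem 6).

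## 2 Formalism and setup

We study the regularized classification problem

$$
\min_{x\in\mathbb R^d}\Big[f(x):=\mathbb E_{a\sim P}\,\ell(\langle a,x\rangle)+\frac\lambda2\|x\|^2\Big],\tag{1}
$$

where $a$ is a feature vector multiplied by its label. Let $\Gamma_d=\mathcal N(0,\mathbf I_d)$. The distribution $P$ is unknown. We assume that $dP/d\Gamma_d\le2$ and that the minimizer satisfies $\|x^\star\|\le1$.

The variables $Z,Z'$ are independent standard normals with density $\varphi$. For functions of one variable, $\|\cdot\|_p$ is the norm of $L^p(\Gamma_1)$, and $h_0,h_1,\dots$ are the orthonormal Hermite polynomials.

**Assumption 1.** The loss $\ell$ is convex, non-increasing and $L$-smooth, with $\ell'(0)<0$. The regularization parameter satisfies $0<\lambda<2\,\mathbb E[|\ell'(Z)|\max(Z,0)]$.

Constants $c,C>0$ depend only on $\ell$ and $\lambda$ and may change from line to line. In particular, the condition number of (1) is a constant.

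**Definition 1 (Protocol with rate $r$).** All parties share a random string. Training consists of $N$ sessions.

In each session, a worker receives $b$ fresh samples from $P$. It communicates with the server according to a binary protocol tree of depth at most $rd$, which may depend on the session number and the shared string. The worker's bits are arbitrary functions of its samples, the shared string and the earlier bits of that session. The server's bits may depend on everything it has seen.

At the end, the server outputs $\hat x$. We write $N^\star$ for the least $N$ such that some protocol achieves $\|\hat x-x^\star\|\le\varepsilon$ with probability at least $2/3$ for every admissible $P$.

IST with $n$ workers and $m$-bit numbers has rate $r=2m/n$. The definition allows any number of local steps on the $b$ samples. Local steps on fresh minibatches are consecutive sessions, with the server holding the worker's state in between. Adaptive masks, quantization, extrapolation and server-side error feedback are also allowed.

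The complexity will be expressed through the noise operator

$$
T_\rho G(z):=\mathbb E\,G\big(\rho z+\sqrt{1-\rho^2}\,Z'\big).
$$

**Definition 2 (Correction variance).** Let $\psi_s(z):=\ell'(sz)$. For $\rho\in(0,1]$, set

$$
V_\rho(\varepsilon):=\sup_{s\in[0,1]}\ \inf\big\{\|G\|_2^2:\ \|\psi_s-T_\rho G\|_1\le\varepsilon\big\}.
$$

Define $V^+_\rho(\varepsilon)$ in the same way, with the constraint $\|(1+|z|)(\psi_s-T_\rho G)\|_1\le\varepsilon$.

Both quantities are finite, as polynomial approximation shows. They are non-increasing in $\rho$, and they are at least $c$ for small $\varepsilon$ (take $s=0$). They differ only through a logarithmic change of accuracy. Indeed $V_\rho\le V_\rho^+$, and splitting the integral at $|z|=C\sqrt{\log(V/\varepsilon)}$ gives

$$
V^+_\rho\big(C\varepsilon\sqrt{\log(V/\varepsilon)}\big)\le V,\qquad V=V_\rho(\varepsilon).
$$

### 2.1 Issues with existing approaches

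Standard lower bounds for distributed estimation restrict the messages of the workers and let the server broadcast freely (Shamir, 2014; Braverman et al., 2016). In that setting, SGD with gradients sparsified by a factor $n$ solves (1) with $O(nd/\varepsilon^2)$ samples, by Lemma 1. Restricting only the server does not make the problem hard either, since workers can upload their samples. A superpolynomial lower bound must use both constraints at once.

Reductions to statistical queries (Dagan and Feldman, 2020) lose a factor exponential in the message length. They give no information when messages have length proportional to $d$.

### 2.2 Simplifications taken

**(a)** The model is linear, so one sample is as large as the model. Our bounds do not address networks whose subnetworks are much larger than a sample.

**(b)** Samples are not reused in later sessions, and the budget applies to every session separately. Otherwise a protocol could gradually upload the data, or occasionally download the whole model.

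**(c)** The data are homogeneous and have bounded density with respect to a Gaussian. This strengthens the lower bounds, while the matching upper bounds rely on it.

## 3 Results for corrected losses

We begin with what can be achieved. Write $x=sw$ with $\|w\|=1$. A worker that receives a noisy copy of $w$ can compute a noisy activation

$$
Y=\rho\langle a,w\rangle+\sqrt{1-\rho^2}\,Z'.
$$

Applying $\ell'$ to a noisy activation creates bias. Following the corrected-score method for measurement error (Stefanski, 1989), the worker instead applies a function $G_s$ with $T_\rho G_s\approx\psi_s$.

> **Algorithm 1: Compressed-model SGD with a corrected loss**
>
> Start from $x^0=0$. For $k=0,1,\dots$:
>
> 1. The server writes $x^k=sw$ and sends a rounded value of $s$ and a compressed copy of $w$.
> 2. The worker computes $Y$ on a fresh sample $a$.
> 3. The worker returns an unbiased compression $g^k$ of $G_s(Y)\,a$.
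> 4. The server projects $x^k-\gamma_k(g^k+\lambda x^k)$ onto the unit ball, where $\gamma_k=\frac{2}{\lambda(k+2)}$.

The compressors are specified in Appendix B.1.

**Theorem 1.** Let $\eta\in(0,1)$, $0<\rho^2\le1-4^{-r}-\eta$, $\varepsilon\le c$ and $V=V^+_\rho(c\varepsilon)$. If $d\ge C\eta^{-3}\log(V/\varepsilon)$, then Algorithm 1 can be run at rate $r$, and

$$
N^\star\le\frac C\eta\cdot\frac d{\varepsilon^2}\cdot V .
$$

For some losses, the correction costs nothing. Let $\ell'(z)=-\Pr\big(Z>\rho z/\sqrt{1-\rho^2}\big)$, which defines a smoothed hinge loss. Every $\psi_s$ then equals $T_\rho G$ for some $|G|\le1$. Hence $V\le1$, and the $d/\varepsilon^2$ complexity of SGD is preserved.

Standard losses behave differently, as we show next.

## 4 Irreducible cost in the general case

### 4.1 Generic lower bound

**Theorem 2.** Let $\eta\in(0,1)$, $\rho^2=\min\{1,\,1-4^{-r}+\eta\}$, $\varepsilon\le c$ and $V=V_\rho(C\varepsilon)$. If $d\ge C\eta^{-5}\big(b+\varepsilon^{-2}\log(V/\varepsilon)\big)$, then

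$$
N^\star\ge\frac{c\,\eta^5}{b^3}\cdot\frac d{\varepsilon^2}\cdot V .
$$

Up to the slack in the parameters, Theorems 1 and 2 give the same expression. The multiplier of $d/\varepsilon^2$ is the correction variance at $\rho^2=1-4^{-r}$, however a protocol divides its budget between the two directions.

In the hard instances, the server may even be given a direction $w$ that nearly determines the solution. The remaining information lies in the distribution of $\langle a,w\rangle$, but the server has $w$ and the worker has $a$. The next result limits what their conversation can reveal. Let $h_{>K}$ denote the part of $h$ of Hermite degree greater than $K$.

**Theorem 3.** Let $a\sim\Gamma_d$, and let $w$ be independent and uniform on the unit sphere. Suppose $\Pi(a,w)$ labels a partition of the pairs $(a,w)$ into at most $2^{rd}$ measurable product sets. Let $\eta>0$, $1-4^{-r}+\eta\le\rho^2\le1$, $K\ge1$ and $d\ge C\eta^{-5}K$. Then every $h\in L^2(\Gamma_1)$ satisfies

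$$
\big\|\,\mathbb E[h(\langle a,w\rangle)\mid\Pi,w]\,\big\|_{L^2}\le C\eta^{-2}\|T_\rho h\|_2+\|h_{>K}\|_2 ,
$$

where $C$ is an absolute constant.

The value $4^{-r}$ comes from the sharp constant in the Hausdorff–Young inequality.

### 4.2 Exact cost for logistic regression

Fix $R>0$ and let $\ell(z)=\log(1+e^{-Rz})$. Up to rescaling, this is logistic regression with a solution of norm at most $R$. Put $\Lambda=\log(1/\varepsilon)$.

**Theorem 4.** Let $\varepsilon\to0$. Uniformly over $d\ge\varepsilon^{-4}$, $b\le e^{\sqrt\Lambda}$ and $r\ge e^{-\sqrt\Lambda}$,

$$
\log\frac{N^\star}d=(1+o(1))\max\Big\{2\Lambda,\ \frac{R^2}{2\pi^2}\,v\operatorname{artanh}(v)\,\Lambda^2\Big\},\qquad v=\sqrt{1-(1-4^{-r})^2}.\tag{2}
$$

Formula (2) describes three regimes.

**1. Fixed rate.** The second term dominates, so $N^\star/d$ grows faster than every power of $1/\varepsilon$. The bias can be driven to zero, but no modification of IST does so at a polynomial rate.

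**2. Critical rate.** Let

$$
r^\star=\frac12\log_2\frac{R^2\Lambda}{2\pi^2}.
$$

For $r\ge r^\star$, we have $N^\star=d\,\varepsilon^{-2+o(1)}$, as without compression. For $r=r^\star-\Delta$ with fixed $\Delta>0$,

$$
N^\star=d\,\varepsilon^{-2\cdot4^\Delta+o(1)}.
$$

Each missing bit per parameter raises $N^\star/d$ to the fourth power.

**3. Many workers.** As $r\to0$, we have $v\operatorname{artanh}v\sim\log(1/r)$. In this regime, coordinate subnetworks suffice. We use the permutation sketches of Szlendak et al. (2022), which give each of $n$ workers one block of a random equal partition of the coordinates.

**Theorem 5.** Suppose that $n$ divides $d$, that $\varepsilon^{-4}\le d\le\varepsilon^{-C}$, and that $\log\Lambda\ll\log n\le\sqrt\Lambda$. There is a version of IST with permutation sketches and a corrected gradient in which each worker uses only its own block of the model, the same block of its sample, and the scalar $\|x^k\|$. It runs at rate $r=\Lambda^4/n$ and reaches accuracy $\varepsilon$ after $N$ sessions, where

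$$
\log\frac Nd\le(1+o(1))\frac{R^2}{2\pi^2}\Lambda^2\log n .
$$

By Theorem 4, this exponent is optimal among all protocols of that rate.

Less regular losses are far more expensive.

**Theorem 6.** Let $\ell(z)=\frac12\max(1-z,0)^2$ and fix $r>0$. As $\varepsilon\to0$, uniformly over $d\ge\varepsilon^{-4}$ and $b\le e^{\sqrt\Lambda}$,

$$
N^\star=d\,e^{\Theta(1/\varepsilon)}.
$$

With the full model and gradients compressed by a fixed factor, the same problem needs only $O(d/\varepsilon^2)$ samples.

### 4.3 Comparison to previous works

**Subnetwork training.** Shulgin and Richtárik (2023) computed the bias of one method on quadratics. Demidovich et al. (2023) and Deng et al. (2025) bounded the residual errors of related methods. Theorem 2 applies to every method with the given budget.

**Non-interactive learning.** The closest lower bound we know is due to Dagan and Feldman (2020). They show that non-interactive protocols need exponentially many samples for some convex linear problems when the message length is a small power of the dimension. We allow full interaction and messages of length $rd$, and we obtain the exact exponent. Our instances follow the hidden-direction idea of Diakonikolas et al. (2017). The duality step is in the spirit of Donoho and Liu (1991) and Diakonikolas et al. (2021).

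**Missing or noisy features.** Cesa-Bianchi et al. (2011) use unbiased estimates of polynomials to learn from noisy data, and Theorem 5 builds on this idea. Bullins et al. (2016) prove lower bounds when only a few attributes are visible. In Theorem 2, the worker sees its samples in full.

**Communication complexity of inner products.** Chakrabarti and Regev (2012) and Rao and Yehudayoff (2022) prove anti-concentration on large product sets. Hadar et al. (2019) and Ordentlich and Polyanskiy (2024) obtain sharp mean-square bounds, and Girish et al. (2023) bound the first two Fourier levels of protocols. We need the sharp base of decay at degrees up to a constant multiple of $d$. Step 2 of Appendix B.2 expands an inequality at an imaginary parameter to second order, a device also used on the discrete cube by Chang et al. (2026).

## 5 Conclusions and Future Work

For linear classifiers, the cost of removing the bias of subnetwork training is set by the budget and the loss. It is governed by the variance needed to undo a Gaussian smoothing of $\ell'$. One can avoid the cost by choosing a loss that is already smoothed. For logistic regression, one can also avoid it by increasing the precision to $r^\star$ bits per parameter.

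We do not know whether the factor $b^{-3}$ in Theorem 2 can be replaced by $b^{-1}$. It would also be interesting to treat anisotropic features, and networks for which simplification (a) fails.

## A Basic and auxiliary facts

**Hermite polynomials.** The operator $T_\rho$ is self-adjoint on $L^2(\Gamma_1)$, and

$$
e^{\zeta z-\zeta^2/2}=\sum_j\frac{\zeta^jh_j(z)}{\sqrt{j!}},\qquad T_\rho h_j=\rho^jh_j,\qquad zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}.
$$

Hypercontractivity gives $\|h_j\|_4^4\le9^j$. Cramér's inequality gives $|h_j(z)|e^{-z^2/4}\le2$.

**Gaussian norms.** For $a\sim\Gamma_d$ and $0<\delta\le1$,

$$
\Pr\big(|\|a\|^2-d|>\delta d\big)\le2e^{-\delta^2d/8}.\tag{3}
$$

**Divergences.** The Hellinger distance, defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, satisfies $H^2\le\chi^2$ and $H^2\le2\,\mathrm{TV}$. If $dP/dQ\le M$, then (Birgé and Massart, 1998)

$$
\mathrm{KL}(P\|Q)\le(2+\log M)H^2(P,Q).\tag{4}
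$$

**Sharp Hausdorff–Young inequality** (Beckner, 1975). Let $\hat\alpha(\xi)=\int_{\mathbb R^d}\alpha(a)e^{-2\pi i\langle a,\xi\rangle}da$. For $1<p\le2$ and $1/p+1/p'=1$,

$$
\|\hat\alpha\|_{L^{p'}(\mathbb R^d)}\le\big(p^{1/p}/p'^{\,1/p'}\big)^{d/2}\|\alpha\|_{L^p(\mathbb R^d)}.\tag{5}
$$

**Lemma 1 (Biased SGD).** Suppose that, on the unit ball, an estimator of $\nabla f$ has bias at most $\lambda\varepsilon/4$ and second moment at most $\Sigma^2$. Run projected SGD with $\gamma_k=2/(\lambda(k+2))$ for at least $64\Sigma^2/(\lambda\varepsilon)^2$ steps. The last iterate is within $\varepsilon$ of $x^\star$ with probability at least $7/8$.

*Proof.* Let $D_k=\mathbb E\|x^k-x^\star\|^2-\varepsilon^2/16$. Strong convexity and Young's inequality give $D_{k+1}\le(1-\gamma_k\lambda)D_k+\gamma_k^2\Sigma^2$. By induction, $D_k\le4\Sigma^2/(\lambda^2(k+1))$ for $k\ge1$. Markov's inequality finishes the proof. ∎

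**Lemma 2 (Gaussian compressor).** Let $\rho,\delta\in(0,1)$, $\sigma^2=1-\rho^2$ and $\|y\|^2\le d$. Using shared randomness and $d\log_2(1/\sigma)+\delta d$ bits, the holder of $y$ can transmit a vector whose law is within $Ce^{-c\delta^2d}$ of $\mathcal N(\rho y,\sigma^2\mathbf I)$ in total variation.

*Proof.* We use rejection sampling, as in Harsha et al. (2010). Let $q$ be the target density with respect to $\Gamma_d$. At the point $\rho y+\sigma g$,

$$
\log q=d\log(1/\sigma)+\tfrac12\rho^2(\|y\|^2-\|g\|^2)+\rho\sigma\langle y,g\rangle .
$$

Under the target law, $q$ therefore exceeds $M=\sigma^{-d}2^{\delta d/2}$ with probability at most $Ce^{-c\delta^2d}$.

Scan $\lfloor\sigma^{-d}2^{\delta d-1}\rfloor$ shared Gaussian vectors, accept each with probability $q\mathbf 1\{q\le M\}/M$, and send the first accepted index. The accepted vector has the target law conditioned on $q\le M$. For large $\delta^2d$, the probability of no acceptance is at most $\exp(-2^{\delta d/2-3})$. For bounded $\delta^2d$, the claim is trivial. ∎

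**Lemma 3 (Mixtures of product functions).** Let $\Phi(a,y)=\int\alpha_\iota(a)\beta_\iota(y)\,dm(\iota)$, where $\alpha_\iota,\beta_\iota:\mathbb R^d\to[0,1]$ and $m$ is a positive measure of finite mass $|m|$. Suppose that $I=\iint\Phi$ is finite and that $I\ge|m|(2\pi e\sigma)^d$ for some $\sigma>0$. If $\theta$ is real, $\theta^2\sigma^2\le1/2$ and $|\chi|\le1$, then

$$
\Big|\iint\Phi(a,y)\chi(y)e^{i\theta\langle a,y\rangle}\,da\,dy\Big|\le I\,e^{-\theta^2\sigma^2d/2}.
$$

*Proof.* Assume $\theta\neq0$, and put $s=\theta^2\sigma^2$ and $p'=1/s$. Then $p^{1/p}/p'^{\,1/p'}\le(es)^s$. Hölder's inequality and (5) bound the contribution of one product by

$$
\Big(\frac{2\pi\sqrt{es}}{|\theta|}\Big)^{ds}\Big(\int\alpha_\iota\int\beta_\iota\Big)^{1-s}.
$$

By Hölder's inequality again, the integral of the last factor over $m$ is at most $I^{1-s}|m|^s\le I(2\pi e\sigma)^{-ds}$. Since $\sqrt s=|\theta|\sigma$, the total is at most $Ie^{-ds/2}$. ∎

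## B Proofs

### B.1 Corrected losses: proof of Theorem 1

Let $\delta=\eta/8$, and define $\rho_1$ by $1-\rho_1^2=4^{-(r-5\delta)}$. Then $\rho_1^2\ge\rho^2+\delta$. Put $\omega=(1-\rho^2)/\rho^2$ and $\omega_1=(1-\rho_1^2)/\rho_1^2$, so that $\omega\ge(1+\delta)\omega_1$. We first treat the transmissions of Lemma 2 as exact.

**Downlink.** The server rounds $s$ down to a multiple $\bar s$ of $c\varepsilon$ and sends it with at most $\delta d$ bits. It sends $\hat w\sim\mathcal N(\rho_1\sqrt d\,w,(1-\rho_1^2)\mathbf I)$ with $(r-4\delta)d$ bits.

**Worker.** If $\|a\|^2>(1+\delta)d$, the worker returns zero. Otherwise, $\langle a,\hat w\rangle/(\rho_1\sqrt d)$ equals $\langle a,w\rangle$ plus Gaussian noise of known variance at most $\omega$. The worker adds noise to make this variance exactly $\omega$, and multiplies by $\rho$ to obtain $Y$. It uses a function $G$ that is feasible for $V^+_\rho(c\varepsilon)$ at $\bar s$ and has $\|G\|_2^2\le2V$.

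**Uplink.** The worker rounds $G(Y)$ to an adjacent integer without bias, and sends it with $\delta d$ bits. It also applies Lemma 2 to $a/\sqrt{1+\delta}$ with squared correlation $\delta$, which takes at most $2\delta d$ bits. This gives the server a copy of $a$ with independent Gaussian noise of variance at most $1/\delta$ per coordinate. The product of the two is $g^k$. The session uses at most $rd$ bits.

Since $dP/d\Gamma_d\le2$, we have $\mathbb EG(Y)^2\le4V$, and so $\mathbb E\|g^k\|^2\le CVd/\delta$. The bias in any unit direction is at most

$$
2\big\|(1+|z|)(\psi_s-T_\rho G)\big\|_1+C\sqrt V e^{-c\delta^2d}\le\lambda\varepsilon/4 ,
$$

where the second term accounts for the discarded samples. Lemma 1 now applies with $N=Cd\,V/(\eta\varepsilon^2)$.

In each session, a transmission fails or the integer overflows with probability at most $CVe^{-c\delta^2d}$. By the assumption on $d$, these probabilities sum to at most $1/8$. ∎

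### B.2 Interactive protocols: proof of Theorem 3

Set

$$
\delta=\eta/32,\qquad \sigma=2^{-r}e^{-7\delta},\qquad \varsigma^2=\rho^2-\eta/2 .
$$

Then $(1+\delta)(1-\sigma^2)\le\varsigma^2$ and $\varsigma^2\ge\eta/2$. Write $Z=\langle a,w\rangle$ and $\mathcal A=\{a:|\|a\|^2-d|\le\delta d\}$.

Let $E$ be the intersection of $\{a\in\mathcal A\}$ with an event determined by $(\Pi,w)$. It is a disjoint union of at most $2^{rd}$ product sets. In Steps 1–3, we assume $\Pr(E)\ge e^{-\delta d}$.

Take $U\in[0,1]$ independent of $(a,w)$, with $\Pr(U\le t)=t^d$. Then $y=\sqrt d\,Uw$ is uniform in the ball of radius $\sqrt d$. Define the entire function

$$
F(\zeta)=\mathbb E\big[\mathbf 1_E\,e^{\zeta UZ-\zeta^2U^2/2}\big].
$$

For real $u$, we have $0<F(u)\le1$.

**Step 1: the imaginary direction.** We claim that, for real $u,t$ with $|u|,|t|\le\delta^2\sqrt d$,

$$
|F(u+it)|\le F(u)\,e^{(1-\sigma^2)t^2/2}.\tag{6}
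$$

Let $\Phi(a,y)$ be the joint density of $(a,y)$ multiplied by $\mathbf 1_Ee^{uUZ-u^2U^2/2}$. Then $\iint\Phi=F(u)$, and

$$
F(u+it)=e^{t^2/2}\iint\Phi\,\chi\,e^{it\langle a,y\rangle/\sqrt d},\qquad\chi(y)=e^{-iutU^2-t^2(1-U^2)/2}.
$$

Note that $|\chi|\le1$. On $E$ we have $|Z|\le2\sqrt d$, which gives $F(u)\ge e^{-2\delta d}$.

Next we write $\Phi$ as a mixture of products. Put $\nu=|u|/\sqrt d\le\delta^2$. For $g\sim\Gamma_d$,

$$
e^{\pm\nu\langle a,y\rangle}=\mathbb E_g\Big[e^{\sqrt\nu\langle g,a\rangle-\nu\|a\|^2/2}\cdot e^{\pm\sqrt\nu\langle g,y\rangle-\nu\|y\|^2/2}\Big].
$$

On the support of $\Phi$, the two factors are at most $e^{2\delta\sqrt d\|g\|}$ and $e^{\delta\sqrt d\|g\|}$. Gaussian concentration gives $\mathbb Ee^{3\delta\sqrt d\|g\|}\le e^{4\delta d}$.

The density of $a$ on $\mathcal A$ is at most $(2\pi e)^{-d/2}e^{\delta d/2}$. By Stirling's formula, the same bound holds for the density of $y$. Hence $\Phi$ has the form required by Lemma 3, with

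$$
|m|\le2^{rd}(2\pi e)^{-d}e^{5\delta d}.
$$

It follows that $F(u)\ge|m|(2\pi e\sigma)^d$. Lemma 3 with $\theta=t/\sqrt d$ proves (6).

**Step 2: the real direction.** Let $\phi=\log F$ on the real axis. As $t\to0$,

$$
\log|F(u+it)|=\phi(u)-\tfrac12t^2\phi''(u)+O(t^4).
$$

By (6), the function $\phi(u)+(1-\sigma^2)u^2/2$ is therefore convex for $|u|\le\delta^2\sqrt d$.

Put $\vartheta=(1+\delta)/(2+\delta)$. Apply convexity at the points $0$, $u$ and $(2+\delta)u$, and use $\phi\le0$. This yields

$$
\phi(u)\le\vartheta\,\phi(0)+\tfrac12(1+\delta)(1-\sigma^2)u^2 .
$$

Combining this with (6), we obtain

$$
|F(\zeta)|\le\Pr(E)^\vartheta e^{\varsigma^2|\zeta|^2/2}\qquad\text{for }|\zeta|\le\delta^2\sqrt d/3.\tag{7}
$$

**Step 3: Hermite coefficients.** The coefficient of $\zeta^j$ in $F$ is $\frac d{d+j}\mathbb E[\mathbf 1_Eh_j(Z)]/\sqrt{j!}$. For $1\le j\le K$, the circle $|\zeta|=\sqrt j/\varsigma$ lies in the range of (7). Cauchy's estimate and $j!\le e\sqrt j\,(j/e)^j$ give

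$$
\big|\mathbb E[\mathbf 1_Eh_j(Z)]\big|\le A_j\Pr(E)^\vartheta,\qquad A_j:=4j^{1/4}\varsigma^j.\tag{8}
$$

**Step 4: from events to second moments.** Let $X=\mathbb E[h_j(Z)\mid\Pi,\mathbf 1_{\mathcal A}(a),w]$. For $t>0$, consider the two events $\{\pm X>t,\ a\in\mathcal A\}$. Each either has probability below $e^{-\delta d}$ or, by (8), has probability at most $(A_j/t)^{2+\delta}$. Together with (3), this gives

$$
\Pr(|X|>t)\le2(A_j/t)^{2+\delta}+4e^{-\delta^2d/8}.
$$

We also have $\Pr(|X|>t)\le\min\{1,9^jt^{-4}\}$. Integrating against $2t\,dt$ gives

$$
\mathbb EX^2\le(1+4/\delta)A_j^2+4\cdot3^je^{-\delta^2d/16}\le C\eta^{-1}\sqrt j\,\varsigma^{2j},
$$

where the last step uses $d\ge C\eta^{-5}K$. Conditioning only on $(\Pi,w)$ cannot increase the second moment.

Finally, write $h=\sum c_jh_j$. Since $\varsigma^2/\rho^2\le1-\eta/2$, the Cauchy–Schwarz inequality bounds the contribution of degrees $1,\dots,K$ by

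$$
C\eta^{-1/2}\sum_{j\ge1}|c_j|j^{1/4}\varsigma^j\le C\eta^{-1/2}\|T_\rho h\|_2\Big(\sum_{j\ge1}\sqrt j\,(1-\eta/2)^j\Big)^{1/2}\le C\eta^{-2}\|T_\rho h\|_2 .
$$

Degree zero contributes $|c_0|\le\|T_\rho h\|_2$. The remaining degrees contribute at most $\|h_{>K}\|_2$. ∎

### B.3 Generic lower bound: proof of Theorem 2

By Assumption 1, there is $\theta_0\in(0,1)$ such that

$$
\mathbb E[(1+\theta_0\operatorname{sign}Z)\,\ell'(Z)Z]+\lambda\le0 .\tag{9}
$$

Set

$$
\kappa=\min\Big\{\frac{1-\theta_0}2,\frac\lambda{10L}\Big\},\qquad t=\frac{21(2L+\lambda)}\kappa\,\varepsilon,\qquad V=V_\rho(t),\qquad\beta=\frac{2t}{\sqrt V}.
$$

**Step 1: a dual function.** Choose $s_0$ at which the infimum in Definition 2 is at least $V/4$. The seminorm

$$
\psi\mapsto\inf_G\big\{\|\psi-T_\rho G\|_1+\beta\|G\|_2\big\}
$$

on $L^1(\Gamma_1)$ is then at least $t$ at $\psi_{s_0}$. The Hahn–Banach theorem, followed by rescaling, gives a function $h^0$ with

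$$
|h^0|\le1,\qquad\|T_\rho h^0\|_2\le\beta,\qquad\mathbb E[h^0(Z)\psi_{s_0}(Z)]=t .
$$

Let $\alpha=t^2/(16L^2)$, $h=T_{1-\alpha}h^0$ and $K=\lceil\alpha^{-1}\log(1/\beta)\rceil$. Then

$$
|h|\le1,\qquad\|T_\rho h\|_2\le\beta,\qquad\|h_{>K}\|_2\le\beta.\tag{10}
$$

Put $s=\min\{s_0,\,1-t/(4L)\}$. Since $(1-(1-\alpha)^j)^2\le\alpha j$, we have $\|\psi_{s_0}-T_{1-\alpha}\psi_{s_0}\|_2\le\sqrt\alpha L=t/4$. Also $\|\psi_s-\psi_{s_0}\|_1\le t/4$. Hence

$$
m:=\mathbb E[h(Z)\psi_s(Z)]\in[t/2,\,3t/2].
$$

**Step 2: the instances.** Split $a=(a',a'')$ into $d_1$ and $d_2=\lceil\eta d/10\rceil$ coordinates. The Gilbert–Varshamov bound gives a set $\mathcal U$ of at least $e^{d_2/8}$ unit vectors in $\mathbb R^{d_2}$ with pairwise distances at least $1$.

For a unit vector $w\in\mathbb R^{d_1}$ and $u\in\mathcal U\cup\{0\}$, write $Z=\langle a',w\rangle$ and define

$$
\frac{dP^u_w}{d\Gamma_d}=1+\theta\operatorname{sign}Z+\kappa\,h(Z)\sin\langle a'',u\rangle .
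$$

Here $\theta\in[0,\theta_0]$ solves

$$
\mathbb E[(1+\theta\operatorname{sign}Z)\psi_s(Z)Z]+\lambda s=0 .
$$

A solution exists because the left side is nonnegative at $\theta=0$ and nonpositive at $\theta_0$. The latter follows from (9), since $z\ell'(sz)$ is non-decreasing in $s$. All the densities lie in $[(1-\theta_0)/2,\,2]$.

Let $f^u$ be the objective under $P^u_w$, and let $x_u$ be its minimizer. The choice of $\theta$ gives $x_0=(sw,0)$. The map $\nabla f^u-\nabla f^0$ is $\kappa L$-Lipschitz, and at $x_0$ it equals $\kappa me^{-1/2}(0,u)$. Strong convexity gives $\|x_u-x_0\|\le\kappa t/\lambda$. In particular $\|x_u\|\le1$, so every instance is admissible.

The map $\nabla f^0$ is $(2L+\lambda)$-Lipschitz. For distinct $u,u'\in\mathcal U$, we therefore have

$$
(2L+\lambda)\|x_u-x_{u'}\|\ge\kappa me^{-1/2}-\frac{2\kappa^2Lt}\lambda\ge\frac{\kappa t}{10}.
$$

The minimizers are thus more than $2\varepsilon$ apart. A successful output, together with $w$, determines $u$.

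**Step 3: one session.** Fix $u$, the session and the shared string. There are finitely many deterministic server strategies for this session. For each $w$, choose one that maximizes the KL divergence between the transcript laws under $P^u_w$ and $P^0_w$. Call this maximum $D(w)$. We claim that, for uniform $w$,

$$
\mathbb E_wD(w)\le Cb^3\eta^{-4}\beta^2.\tag{11}
$$

The likelihood ratio of the transcripts is at most $2^b$. Change the $b$ samples from $P_w^0$ to $P_w^u$ one at a time. By (4) and the triangle inequality for $H$, it suffices to show that each change has $\mathbb E_wH^2\le C\eta^{-4}\beta^2$.

Consider one change, and call the affected sample $a$. The other samples have a joint density at most $2^b$ with respect to the Gaussian measure. A server that knows $w$ can supply them by rejection sampling from $2^bd$ shared Gaussian candidates. This costs at most $b+\log_2d+1$ bits and fails with probability at most $e^{-d}$. The failure changes $H$ by $O(e^{-d/2})=O(\beta)$.

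Condition on the randomness of this simulation, and let $\Pi$ be the extended transcript. For each fixed $a''$, it partitions the pairs $(a',w)$ into at most $2^{r_1d_1}$ product sets, where $r_1d_1=rd+b+\log_2d+1$. The assumption on $d$ gives $r_1\le(r+\eta/10)(1+2\eta/5)$. Hence

$$
1-4^{-r_1}\le1-4^{-r}+\eta/2 .
$$

Given $w$, take the law of $(a'',\Pi)$ under $a\sim\Gamma_d$ as the reference measure. Under $P_w^0$, the density of $(a'',\Pi)$ is at least $1-\theta_0$. Under $P_w^u$, the density differs from it by

$$
\kappa\sin\langle a'',u\rangle\;\mathbb E[h(Z)\mid a'',\Pi,w],
$$

where the expectation is Gaussian. Since $H^2\le\chi^2$,

$$
\mathbb E_wH^2\le\frac{\kappa^2}{1-\theta_0}\,\mathbb E\Big[\big(\mathbb E[h(Z)\mid a'',\Pi,w]\big)^2\Big]\le C\eta^{-4}\beta^2 .
$$

For $\rho<1$, the last step follows from (10) and Theorem 3, applied for each $a''$ with parameters $d_1$, $r_1$ and $\eta/2$. For $\rho=1$, it follows from Jensen's inequality. This proves (11).

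**Step 4: all sessions.** Given the past, the actual server follows one of the strategies considered in Step 3. By the chain rule, the KL divergence of the whole interaction, averaged over $w$ and the shared string, is at most $CNb^3\eta^{-4}\beta^2$.

For uniform $u\in\mathcal U$, this bounds the mutual information between $u$ and the interaction, conditionally on $w$ and the shared string. Fano's inequality gives

$$
\tfrac23\log|\mathcal U|-\log2\le CNb^3\eta^{-4}\beta^2 .
$$

The left side is at least $c\eta d$, and $\beta^2\le C\varepsilon^2/V$. ∎

### B.4 Logistic loss: proof of Theorem 4

In this subsection, set

$$
p=\pi/R,\qquad v=\sqrt{1-\rho^4},\qquad \tau=\operatorname{artanh}v,\qquad \mu=e^{-\tau}=\frac{\rho^2}{1+v}.
$$

**Lemma 4.** As $\varepsilon\to0$, uniformly in $\rho\in(0,1]$, both $\log(V_\rho(\varepsilon)/\varepsilon^2)$ and $\log(V^+_\rho(\varepsilon)/\varepsilon^2)$ equal

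$$
(1+o(1))\max\Big\{2\Lambda,\ \frac{v\tau\Lambda^2}{2p^2}\Big\}.
$$

*Proof.* By monotonicity in $\rho$ and the bound $V_\rho\ge c$, we may assume $v\ge1/\Lambda$.

**Singular functions.** We use the classical diagonalization of a Gaussian kernel (see Zhu et al., 1998). Let

$$
e_j(z)=h_j\big(\sqrt{2/v}\,z\big)e^{-z^2/(2v)}.
$$

These functions form an orthogonal basis of $L^2(dz)$, with $\int e_j^2=\sqrt{\pi v}$ and $|e_j|\le2$. Their generating function is

$$
\mathcal E_\zeta(z)=\sum_j\frac{\zeta^je_j(z)}{\sqrt{j!}}=\exp\Big(-\frac{z^2}{2v}+\sqrt{\tfrac2v}\,\zeta z-\frac{\zeta^2}2\Big).
$$

A Gaussian integral gives $\varphi\cdot T_{\rho^2}\mathcal E_\zeta=(2\pi(1+v))^{-1/2}\mathcal E_{\mu\zeta}$. Comparing coefficients, we get

$$
\varphi\cdot T_\rho T_\rho e_j=\frac{\mu^j\,e_j}{\sqrt{2\pi(1+v)}},\qquad \|T_\rho e_j\|_2^2=\sqrt{\frac v{2(1+v)}}\;\mu^j .\tag{12}
$$

The first identity also shows that the functions $T_\rho e_j$ are orthogonal in $L^2(\Gamma_1)$.

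**Coefficients of the loss.** Let $c_j=\mathbb E[\psi_s(Z)e_j(Z)]$. For $s>0$, the partial fraction expansion of $\tanh$ gives

$$
\psi_s(z)=-\frac R2+\int_0^\infty ze^{-tz^2}W_s(t)\,dt,\qquad W_s(t)=\frac2s\sum_{k=1,3,5,\dots}e^{-p^2k^2t/s^2}.
$$

We set $W_0=0$. Uniformly in $s\le1$, we have $\int W_s\le R^2/4$, and $W_s(t)\le Ce^{-p^2t}$ for $t\ge1$.

Integrating against $\mathcal E_\zeta$ shows that $|c_j|\le\frac R2\mu^j$ for even $j$. For $j=2m+1$, with $x=v(2t+1)$, it gives

$$
c_j=\frac{\sqrt{2\,j!}}{2^mm!}\int_0^\infty\Big(\frac{1-x}{1+x}\Big)^m\frac{v\,W_s(t)}{(1+x)^{3/2}}\,dt .\tag{13}
$$

The prefactor lies between $1$ and $\sqrt{2j}$. For $x\le1$, the ratio in (13) is at most $\mu^2$. For $x>1$, its modulus is at most $e^{-2/x}$, and

$$
\frac{2m}x+p^2t\ge2p\sqrt{m/v}-\frac{p^2}2 .
$$

Since $\int vW_s(t)e^{p^2t}(1+x)^{-3/2}dt\le C$, we obtain, for all $j$ and $m=\lfloor j/2\rfloor$,

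$$
|c_j|\le C\sqrt{j+1}\,\Big(\mu^{2m}+e^{-2p\sqrt{m/v}}\Big).\tag{14}
$$

**Upper bound.** Fix a small $\delta>0$, and let

$$
M=\Big\lceil(1+\delta)\max\Big\{\frac\Lambda{2\tau},\frac{v\Lambda^2}{4p^2}\Big\}\Big\rceil,\qquad G=\sum_{j\le2M+1}c_j\frac{T_\rho e_j}{\|T_\rho e_j\|_2^2}.
$$

By (12),

$$
\varphi\cdot(\psi_s-T_\rho G)=(\pi v)^{-1/2}\sum_{j>2M+1}c_je_j .
$$

The Cauchy–Schwarz inequality and the three-term recurrence give $\int(1+|z|)|e_j|\,dz\le C(j+1)$. By (14), the weighted error is at most $\Lambda^{O(1)}e^{-\sqrt{1+\delta}\,\Lambda}$, which is below $\varepsilon$ for small $\varepsilon$.

Again by (12) and (14),

$$
\|G\|_2^2\le\Lambda^{O(1)}e^\tau\max_{0\le m\le M}\exp\big(2\tau m-4p\sqrt{m/v}\big).
$$

The exponent is convex in $\sqrt m$, so it is at most $\max\{0,\,2\tau M-2\Lambda\}$. Also $\tau=o(\max\{\Lambda,v\tau\Lambda^2\})$. Letting $\delta\to0$ proves the upper bound.

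**Lower bound.** If $|h|\le2$ and $|\mathbb E[h(Z)\psi_1(Z)]|\ge3\varepsilon$, then every feasible $G$ satisfies $|\mathbb E[G\cdot T_\rho h]|\ge\varepsilon$. Hence

$$
V_\rho(\varepsilon)\ge\varepsilon^2/\|T_\rho h\|_2^2 .\tag{15}
$$

Since $V_\rho\ge c$, it remains to treat the case $v\tau\Lambda^2/(2p^2)\ge2\Lambda$. In this case $v\ge c/\sqrt\Lambda$. Take

$$
s=1,\qquad m=\Big\lfloor(1-\delta)\frac{v\Lambda^2}{4p^2}\Big\rfloor,\qquad j=2m+1 .
$$

The part of (13) with $x\le1$ has modulus at most $C\sqrt j\,e^{-2\tau m}\le\varepsilon^{3/2}$. On $x>1$, the integrand has constant sign. Put $x_*=2\sqrt{mv}/p$, which tends to infinity. Restricting to $x\in[x_*,x_*+v]$ and using $W_1(t)\ge e^{-p^2t}$, we find that this part has modulus at least

$$
\Lambda^{-O(1)}\exp\Big(-\frac{2m}{x_*-1}-\frac{p^2x_*}{2v}\Big)=\varepsilon^{\sqrt{1-\delta}+o(1)} .
$$

Thus $|c_j|\ge3\varepsilon$ for small $\varepsilon$. Applying (15) with $h=e_j$ gives $V_\rho(\varepsilon)/\varepsilon^2\ge e^{\tau j}$. Letting $\delta\to0$ finishes the proof. ∎

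To prove Theorem 4, apply Theorems 1 and 2 with $\eta=e^{-2\sqrt\Lambda}$. Lemma 4 gives $\log V=O(\Lambda^{5/2})$, so both conditions on $d$ hold. The factors involving $\eta$ and $b$ are $e^{o(\Lambda)}$.

It remains to check that shifting $\rho^2=1-4^{-r}$ by $\pm\eta$ is harmless. If $4^{-r}\ge\Lambda^{-2}$, the shift changes $\rho^2$ and $1-\rho^2$ by factors $1+o(1)$, and therefore changes $v\tau$ by a factor $1+o(1)$. If $4^{-r}<\Lambda^{-2}$, the maximum equals $2\Lambda$ both before and after the shift. ∎

### B.5 Permutation sketches: proof of Theorem 5

The estimate (14) also holds for $v=1$ and $\mu=0$. In that case, $e_j/\varphi=\sqrt{2\pi}\,h_j(\sqrt2z)$ is a polynomial. The identity $h_j(z)=\mathbb E(z+iZ')^j/\sqrt{j!}$ gives $\|h_j(\sqrt2\,\cdot)\|_2\le2^j$.

Truncating the expansion as in Lemma 4 therefore gives polynomials $Q_s$ of degree at most $k$, with

$$
k=(1+o(1))\frac{R^2\Lambda^2}{2\pi^2},\qquad\|Q_s\|_2\le C^k,\qquad\|(1+|z|)(\psi_s-Q_s)\|_1\le c\varepsilon .
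$$

For $x=sw$, expand

$$
Q_s(\langle a,w\rangle)=\sum_{|\alpha|\le k}F_\alpha h_\alpha(a)
$$

in products of Hermite polynomials. Since $h_j(\langle a,w\rangle)=\sum_{|\alpha|=j}\sqrt{j!/\alpha!}\,w^\alpha h_\alpha(a)$, the coefficient $F_\alpha$ depends only on $s$ and the coordinates of $x$ in $\operatorname{supp}\alpha$.

A worker with block $S$ can thus compute

$$
g_i=a_i\sum_{|\alpha|\le k}F_\alpha h_\alpha(a)\,\frac{\mathbf 1\{\{i\}\cup\operatorname{supp}\alpha\subseteq S\}}{\Pr(\{i\}\cup\operatorname{supp}\alpha\subseteq S)} .
$$

This vector is supported on $S$, and its expectation over $S$ is $Q_s(\langle a,w\rangle)\,a$. Its bias is therefore at most $2c\varepsilon$.

Since $d/n\ge2k$, each probability in the denominator is at least $(2n)^{-k-1}$. Multiplying a polynomial of degree $k$ by $a_i$ increases its Gaussian second moment by a factor of at most $4(k+1)$. Orthogonality and $dP/d\Gamma_d\le2$ then give

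$$
\mathbb E\|g\|^2\le8d(k+1)(2n)^{k+1}\|Q_s\|_2^2 .
$$

The server averages the $n$ replies, which keeps the mean and does not increase the second moment. By Lemma 1, $N\le d\,\varepsilon^{-2}(Cn)^{k+2}$ sessions suffice. This is the claimed bound.

It remains to count bits. The server rounds $x$ toward zero on the grid $(c\varepsilon/\sqrt d)\mathbb Z^d$ and applies the estimator at the rounded point. For small $c$, the total bias stays below $\lambda\varepsilon/4$. Each coordinate and the squared norm take $O(\Lambda)$ bits.

Workers round their replies to integers without bias, which adds at most $d$ to the second moment. By Markov's inequality, all replies in the run are below $e^{O(\Lambda^3)}$ with probability at least $7/8$. A session therefore needs $O(\Lambda^3d/n)$ bits. ∎

### B.6 Squared hinge loss: proof of Theorem 6

By Theorems 1 and 2 with a small fixed $\eta$, it suffices to show that, for fixed $\rho\in(0,1)$,

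$$
\log V_\rho(\varepsilon)=\Omega(1/\varepsilon),\qquad\log V^+_\rho(\varepsilon)=O(1/\varepsilon).
$$

Fourier transforms in this subsection use the kernel $e^{-i\zeta z}$.

**Lower bound.** Choose a real Schwartz function $\chi$ with $\chi(0)\ne0$, $|\chi''|\le1$ and Fourier support in $1\le|\zeta|\le2$. Let $h(z)=\chi''(\xi(z-1))$.

The derivative of $\psi_1\varphi$ jumps by $-\varphi(1)$ at $z=1$. Two integrations by parts give

$$
\mathbb E[h(Z)\psi_1(Z)]=-\xi^{-2}\chi(0)\varphi(1)+O(\xi^{-3}).
$$

The Fourier support of $h$ gives $\|T_\rho h\|_\infty\le Ce^{-(1-\rho^2)\xi^2/2}$. Now apply (15) with $\xi^2=c/\varepsilon$.

**Upper bound.** Choose a real even Schwartz kernel $\mathcal K$ whose Fourier transform equals $1$ near zero and vanishes outside $[-1,1]$. Put $\mathcal K_\xi(z)=\xi\mathcal K(\xi z)$.

The function $\mathcal R=z_+*\mathcal K-z_+$ is integrable, and for $s>0$,

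$$
(\psi_s*\mathcal K_\xi-\psi_s)(z)=-\frac s\xi\,\mathcal R\big(\xi(z-1/s)\big).
$$

The weighted error is therefore $O(\xi^{-2})$, uniformly in $s$. For $s=0$, it vanishes.

Let $\tilde{\mathcal K}$ have Fourier transform $\widehat{\mathcal K}(\zeta/\xi)\,e^{(1-\rho^2)\zeta^2/(2\rho^2)}$, and set $G(y)=(\psi_s*\tilde{\mathcal K})(y/\rho)$. Then $T_\rho G=\psi_s*\mathcal K_\xi$. Moreover $\int(1+|z|)|\tilde{\mathcal K}|\,dz\le e^{O(\xi^2)}$, so $\|G\|_2\le e^{O(\xi^2)}$. Taking $\xi^2=C/\varepsilon$ completes the proof. ∎
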